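# Comprehension and Finite Axiomatizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Ros interpret comprehension as the knowledge that a sentence has the same truth value under all of its meanings. We study every modality saying that an agent knows that the readings of several sentences satisfy a fixed condition, provided the condition holds whenever there is only one reading. For a finite set of such modalities, entailment between explicitly tabulated instances is in P if the conditions are all closed under subsets or all closed under overlapping unions. It is coNP-complete otherwise.

Our main theorem determines exactly which sets in the two polynomial classes have a finitely axiomatizable logic together with knowledge. Up to definability, they are conditional comprehension alone and the finite sets made of comprehension and "exclusion" modalities. All other sets in these classes need axioms with unboundedly many variables. Every finite set, inside these classes or not, becomes finitely axiomatizable when its modalities are replaced by their conditional forms.

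## Introduction

A reader of an ambiguous text often understands it in part. Suppose that a customs clerk, Iris, receives a form with two sentences:

> $p$: The crate weighs more than a ton.
>
> $q$: The crate and its pallet together weigh more than a ton.

The form does not say whether the ton is short (about 907 kg), metric (1000 kg), or long (about 1016 kg). According to Naumov and Ros (2021), an agent *comprehends* a sentence if she knows that its truth value does not depend on the meaning. For instance, Iris comprehends $p$ if she knows that the crate weighs under 900 kg. They capture the interplay of this modality with knowledge by ten axioms.

Iris might instead have only a partial grasp of the form. She might know that

1. at least one of $p$ and $q$ is unambiguous,
2. $p$ is ambiguous only if $q$ is,
3. $p$ is ambiguous if and only if $q$ is,
4. the pair $p,q$ takes at most two combinations of truth values across the meanings.

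Each of these attitudes is a modality, and one might expect a similar completeness theorem for each. It turns out that the first two have finite axiomatizations and the last two do not.

To explain this, we consider all modalities of the form "the agent knows that the set of readings of $\varphi_1,\dots,\varphi_n$ is acceptable", where a single reading is always acceptable. A set of modalities is *monotone* if subsets of acceptable sets are acceptable. It is *connected* if unions of overlapping acceptable sets are acceptable. For finite sets of modalities, with knowledge in the language and any number of agents, we prove the following.

- Entailment between tabulated instances of the modalities is in P for monotone sets and for connected sets. It is coNP-complete for all other sets (Theorem 1).
- **A monotone or connected set has a finitely axiomatizable logic if and only if it is interdefinable with conditional comprehension or with a finite subset of $\{\mathsf C,\mathsf E^2,\mathsf E^3,\dots\}$** (Theorem 5). Here $\mathsf C$ is comprehension, and $\mathsf E^r$ expresses the knowledge that $r$ exclusive alternatives are not all among the readings. The criterion can be checked from the definitions of the modalities.
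- For every set, the conditional forms of its modalities have a finite, strongly complete axiomatization, given by one uniform list of schemata (Theorem 4).

We first give the definitions, return to the example, and review the literature. We then treat definability and complexity and prove the negative results. After that, we list the axioms, prove soundness and completeness, and assemble the classification.

## Epistemic Model with Meanings

Fix a countably infinite set of propositional variables and a nonempty, at most countable set of agents.

**Definition 1** (Naumov and Ros 2021). A *model* consists of

1. a set $W$ of states,
2. an equivalence relation $\sim_a$ on $W$ for each agent $a$,
3. a nonempty set $M_w$ of meanings for each $w\in W$,
4. a function $\pi_w$ from variables to subsets of $M_w$ for each $w\in W$.

The original definition also permits states without meanings. We omit them because they affect neither knowledge nor comprehension.

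## Syntax and Semantics

**Definition 2.** A *modality* of arity $n\ge1$ is a family $\mathsf F$ of nonempty subsets of $D_{\mathsf F}=\{0,1\}^n$ that contains all singletons. It *accepts* its members and *rejects* the other nonempty subsets of $D_{\mathsf F}$.

Throughout, $\Gamma$ is a finite set of modalities and $d$ is the largest size of $D_{\mathsf F}$ for $\mathsf F\in\Gamma$. The language $\Phi(\Gamma)$ is given by
$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_a\varphi\mid\mathsf F_a(\varphi,\dots,\varphi),\qquad \mathsf F\in\Gamma .$$

**Definition 3.** For $w\in W$ and $m\in M_w$, the relation $(w,m)\Vdash\varphi$ is defined by the usual clauses for $\neg$ and $\to$ and the clauses below. The *reading* of a tuple $\bar\varphi$ at $(u,m')$ is the vector of truth values of its entries there.

1. $(w,m)\Vdash p$ if $m\in\pi_w(p)$.
2. $(w,m)\Vdash\mathsf K_a\varphi$ if $(u,m')\Vdash\varphi$ for all $u\sim_a w$ and all $m'\in M_u$.
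3. $(w,m)\Vdash\mathsf F_a\bar\varphi$ if, for each $u\sim_a w$, modality $\mathsf F$ accepts the set of readings of $\bar\varphi$ at the pairs $(u,m')$ with $m'\in M_u$.

We write $\bar\varphi=t$ and $\bar\varphi\in T$ for the Boolean combinations of $\bar\varphi$ saying that the reading is $t$, or belongs to $T$. Three kinds of modalities play a special role.

- *Comprehension* $\mathsf C$ is unary and accepts only singletons.
- *Exclusion* $\mathsf E^r$, where $r\geq2$, is $r$-ary and rejects exactly the sets that contain all $r$ unit vectors. Note that $\mathsf C_a\varphi$ is equivalent to $\mathsf E^2_a(\varphi,\neg\varphi)$.
- The *conditional form* $\mathsf F^*$ of $\mathsf F$ has one more argument and rejects exactly the sets $T\times\{1\}$ such that $\mathsf F$ rejects $T$.

We write $\mathsf F_a(\bar\varphi\mid\psi)$ for $\mathsf F^*_a(\bar\varphi,\psi)$. It says that $\mathsf F$ accepts the readings of $\bar\varphi$ in each indistinguishable state where $\psi$ is true under all meanings. Let $\Gamma^*=\{\mathsf F^*:\mathsf F\in\Gamma\}$. We call $\mathsf C^*$ *conditional comprehension*.

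Below, $T-t+e$ abbreviates $(T\setminus\{t\})\cup\{e\}$.

**Definition 4.**

1. A modality is *monotone* if it accepts all nonempty subsets of accepted sets. It is *connected* if it accepts the union of any two intersecting accepted sets. A set $\Gamma$ is monotone (connected) if all its members are.
2. A *conflict* of $\mathsf F$ is a minimal rejected set. A conflict of $\Gamma$ is a conflict of one of its members.
3. A *bystander* of a conflict $T$ of $\mathsf F$ is an element $e\in D_{\mathsf F}$ such that $\mathsf F$ accepts $T-t+e$ for every $t\in T$.

A rejected pair $\{s,t\}$ is a conflict, and $e$ is its bystander exactly when $\{s,e\}$ and $\{e,t\}$ are accepted. This gives the first lemma.

**Lemma 1.** *If no conflict of $\mathsf F$ of size 2 has a bystander, then "$\mathsf F$ accepts $\{s,t\}$" is an equivalence relation on $D_{\mathsf F}$.* ∎

**Definition 5.** A *constraint* over a finite nonempty set $X$ is a pair $\sigma=(\mathsf F,c)$, where $\mathsf F\in\Gamma$ and $c:X\to D_{\mathsf F}$. We call $c(x)$ the *colour* of $x$. The constraint *accepts* a nonempty $S\subseteq X$ if $\mathsf F$ accepts $c(S)$, and *rejects* it otherwise. A set $\Pi$ of constraints accepts $S$ if all its members do. If $\sigma$ accepts every set that $\Pi$ accepts, then $\Pi$ *entails* $\sigma$, and $\sigma$ is a *consequence* of $\Pi$.

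An *instance* of a formula results from substituting formulae for variables and agents for agents. A set of valid formulae *axiomatizes* $\Gamma$ if every valid formula of $\Phi(\Gamma)$ follows from their instances and from tautologies by Modus Ponens and Necessitation ($\varphi/\mathsf K_a\varphi$). The set $\Gamma$ is *finitely axiomatizable* if a finite set axiomatizes it. It is *axiomatizable in finitely many variables* if, for some $v$, the valid formulae with at most $v$ variables axiomatize it. The first property implies the second.

## Clerk Iris

In the opening example, a state specifies the weights and has three meanings, one for each ton. If the crate weighs 950 kg and the pallet 30 kg, then the readings of $(p,q)$ are $11$ and $00$. If the crate weighs 895 kg instead, they are $01$ and $00$.

Suppose that Iris knows the weight of the pallet and knows only that the crate weighs between 890 and 960 kg. Then she has attitudes 2 and 4 from the introduction, but not attitudes 1 and 3. As modalities, the four attitudes have the following properties.

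1. The first is monotone. Its conflicts are $\{00,11\}$ and $\{01,10\}$, and both have bystanders.
2. The second is connected. Its conflict $\{00,10\}$ has the bystander $01$.
3. The third is connected but not monotone. The only two-element sets that it accepts are $\{00,11\}$ and $\{01,10\}$, so no conflict of size 2 has a bystander.
4. The fourth is monotone. Its conflicts are the three-element sets, and none has a bystander.

Theorem 5 will therefore show that exactly the first two are finitely axiomatizable.

## Literature Review

Naumov and Ros (2021) axiomatize the case $\Gamma=\{\mathsf C\}$. We use their models and their axioms for $\mathsf C$.

Comprehension is a *bundled* modality: it packs a compound modal formula into one operator. The closest general theory is that of Ding and Yang (2026). They axiomatize logics of a single unary bundle by a method based on a convexity property, which neither $\mathsf C$ nor its negation has. They leave several modalities of arbitrary arity, and more uniform ways of generating axioms, to future work. Bezhanishvili et al. (2026) study modal fragments generated by a choice of definable connectives. We know of no earlier classification of finite axiomatizability for the modalities considered here.

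Monotone modalities parallel the "entertain" modality of Ciardelli and Roelofsen (2015), applied to a question of a fixed form. Arbitrary conditions on the readings in a neighbourhood are expressible in instantial neighbourhood logic (van Benthem et al. 2017), whose operators have unbounded arity. The negation of $\mathsf E^r$ is a contact relation on disjoint regions. Our Narrowing and Splitting axioms adapt the monotonicity and additivity laws of contact and hypercontact (Dimov and Vakarelov 2006; Lipparini 2023).

Our negative results use sets of constraints that are closed under consequences of boundedly many premises but not under all consequences. This strategy is known from database theory (Casanova, Fagin, and Papadimitriou 1984) and is akin to that of Monk (1964). Entailment of constraints is also closely related to partial polymorphisms. Failure of finite generation is known for certain maximal partial clones (Börner and Haddad 1998) and for finite constraint languages whose polymorphisms are essentially unary (Lagerkvist and Wahlström 2017). These are the nearest algebraic relatives of Theorems 2 and 3. Theorem 1 follows the pattern of Schaefer (1978). None of these results is used in our proofs.

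## Definability

A modality $\mathsf G$ is *definable* through $\Gamma$ if $\mathsf G_a\bar p$ is equivalent to a formula of $\Phi(\Gamma)$ that mentions only the agent $a$ and the variables $\bar p$. Two sets are *equivalent* if every member of each is definable through the other.

**Lemma 2.** *Suppose that, for each set $T$ rejected by $\mathsf G$, some $\Gamma$-constraint over $D_{\mathsf G}$ rejects $T$ and accepts all sets accepted by $\mathsf G$. Then $\mathsf G$ is definable through $\Gamma$.*

*Proof.* For each such constraint $(\mathsf F,c)$, write the coordinates of $c$ as Boolean formulae $c(\bar p)$. The conjunction of the formulae $\mathsf F_a(c(\bar p))$ is equivalent to $\mathsf G_a\bar p$. ∎

**Lemma 3.** *Let $\Gamma$ be monotone. Suppose that, for each $r\ge3$, if $\Gamma$ has a conflict of size $r$, then it has one of size $r$ with a bystander. Then $\Gamma$ is equivalent to a finite subset of $\{\mathsf C,\mathsf E^2,\mathsf E^3,\dots\}$.*

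*Proof.* Put $\mathsf E^r$ into $\Delta$ if $\Gamma$ has a conflict of size $r$ with a bystander. Put $\mathsf C$ into $\Delta$ if $\Gamma$ has conflicts of size 2, but none with a bystander. We apply Lemma 2 in both directions.

Let $T$ be a conflict of size $r$ with a bystander $e$. Map the unit vectors of $\{0,1\}^r$ bijectively to $T$ and the other vectors to $e$. By monotonicity, the resulting constraint rejects exactly the sets containing all unit vectors. This defines $\mathsf E^r$. Similarly, mapping $\{0,1\}$ onto a conflict of size 2 defines $\mathsf C$.

Conversely, any set rejected by $\mathsf F\in\Gamma$ contains a conflict $T$. If $\mathsf E^{|T|}\in\Delta$, map $T$ bijectively to the unit vectors and the rest of $D_{\mathsf F}$ to the zero vector. This constraint rejects exactly the supersets of $T$, all of which $\mathsf F$ rejects.

Otherwise $T=\{s,t\}$, $\mathsf C\in\Delta$, and Lemma 1 applies. By monotonicity, each accepted set lies in one equivalence class. So $\mathsf C$ with the indicator function of the class of $s$ is a suitable constraint. ∎

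**Lemma 4.** *If $\Gamma$ is connected and has a conflict of size 2 with a bystander, then $\Gamma$ is equivalent to $\{\mathsf C^*\}$.*

*Proof.* Let $\{s,t\}$ be the conflict and $e$ the bystander. By connectedness, $\{s,t\}$ is the only rejected subset of $\{s,t,e\}$. Thus the map $01\mapsto s$, $11\mapsto t$, $00\mapsto e$, $10\mapsto e$ defines $\mathsf C^*$.

Conversely, let $\mathsf F\in\Gamma$ reject $T$, and let $B$ be a maximal accepted subset of $T$. By connectedness, each accepted subset of $T$ lies in $B$ or is disjoint from $B$. The indicator functions of $B$ and $T$ give a $\mathsf C^*$-constraint that rejects exactly the subsets of $T$ meeting both $B$ and $T\setminus B$. Apply Lemma 2. ∎

## Two Tractable Classes

The *entailment problem* for a fixed $\Gamma$ asks whether $\Pi$ entails $\tau$. The set $X$ and the maps of all constraints are given as tables.

**Lemma 5.** *If $\Gamma$ is monotone or connected, then its entailment problem is in P.*

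*Proof.* In the monotone case, a counterexample can be shrunk to one point of each of its $\tau$-colours. So it suffices to test the sets with at most $d$ points.

In the connected case, let $\tau=(\mathsf G,c)$ and consider each $T$ rejected by $\mathsf G$ for which $Y=c^{-1}(T)$ is nonempty. Start with the partition $\{Y\}$. If a part $Z$ is rejected by some $(\mathsf F,c')\in\Pi$, then the maximal accepted subsets of $c'(Z)$ partition $c'(Z)$ into at least two pieces. Split $Z$ accordingly.

Each subset of $Y$ accepted by $\Pi$ stays within one part. After fewer than $|Y|$ splits, $\Pi$ accepts all parts. Hence $\Pi$ accepts a set with $c$-image $T$ if and only if some final part has this image. ∎

**Lemma 6.** *If $\Gamma$ is neither monotone nor connected, then its entailment problem is coNP-hard.*

*Proof.* Some $\mathsf F\in\Gamma$ has a conflict $T$ inside an accepted set. Let $U$ be a minimal accepted superset of $T$, and fix $t\in T$ and $e\in U\setminus T$. Some $\mathsf G\in\Gamma$ accepts intersecting sets $V_1,V_2$ and rejects their union.

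Given a 3-CNF formula, let $X$ be the disjoint union of a set $Z$ of $2d$ points and blocks $B_p,B_{\neg p}$ of $d$ points for each variable $p$. Fix $Z_0\subset Z$ of size $|T|-1$. The $\mathsf F$-constraint $\tau$ maps $Z_0$ bijectively to $T\setminus\{t\}$ and all other points to $t$. It rejects exactly the proper supersets of $Z_0$. Let $\Pi$ contain the following constraints.

1. For each $Z_1\subseteq Z\setminus Z_0$ of size $|U\setminus T|$, an $\mathsf F$-constraint that maps $Z_1$ bijectively to $U\setminus T$ and agrees with $\tau$ elsewhere.
2. For each clause and each set $A$ consisting of one point from the block of each of its literals, an $\mathsf F$-constraint that maps $A$ to $e$, $Z$ onto $U\setminus\{e\}$, and the rest to $t$.
3. For each variable $p$, a $\mathsf G$-constraint that maps $B_p$ onto $V_1\setminus V_2$, $B_{\neg p}$ onto $V_2\setminus V_1$, $Z$ onto $V_1\cap V_2$, and the rest into $V_1\cap V_2$.

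For a satisfying assignment, the union of $Z$ and the blocks of the true literals is accepted by $\Pi$ and rejected by $\tau$.

Conversely, let $S$ be accepted by $\Pi$ and rejected by $\tau$. Pick $x\in S\setminus Z_0$. By item 1 and the minimality of $U$, the set $S$ includes every $Z_1$ that avoids $x$. So $Z\subseteq S$. By item 2, $S$ meets every $A$, and hence includes a whole block from each clause. By item 3, it never includes both $B_p$ and $B_{\neg p}$. Therefore, the formula is satisfiable. ∎

A counterexample to entailment can be checked in polynomial time, so the two lemmas give a dichotomy.

**Theorem 1.** *The entailment problem of $\Gamma$ is in P if $\Gamma$ is monotone or connected, and is coNP-complete otherwise.* ∎

## Gap Lemma

Our negative results assign weights to constraints. A single axiom can increase weight only by a bounded factor, so no derivation crosses a sufficiently wide gap in the possible weights.

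**Lemma 7.** *Let $\kappa\ge1$. Suppose that for each $N\ge\kappa$ there are a set $\Pi$ of constraints over some finite $X$, and a weight $|\sigma|\in\mathbb N$ for every consequence $\sigma$ of $\Pi$, such that*

1. *if consequences $\sigma_1,\dots,\sigma_k$ of $\Pi$, with $k\ge0$, entail $\sigma$, then $|\sigma|\le|\sigma_1|+\dots+|\sigma_k|$;*
2. *the members of $\Pi$ have weight at most $\kappa$, and some consequence $\tau$ has weight greater than $\kappa$;*
3. *$|\sigma|\le N$ implies $|\sigma|\le\kappa$.*

*Then $\Gamma$ is not axiomatizable in finitely many variables.*

*Proof.* Fix $v$. Let $k=\sum_{\mathsf F\in\Gamma}|D_{\mathsf F}|^{2^v}$ and $N=k\kappa$. Let $\Sigma$ be the set of consequences of $\Pi$ of weight at most $\kappa$. Then $\Pi\subseteq\Sigma$ and $\tau\notin\Sigma$. By conditions 1 and 3, every constraint entailed by at most $k$ members of $\Sigma$ belongs to $\Sigma$.

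A *valuation* assigns a set $[p]\subseteq X$ to each variable. Extend it to all formulae by interpreting the connectives as set operations and using two more clauses:

- $[\mathsf K_a\varphi]$ is $X$ if $[\varphi]=X$, and is $\varnothing$ otherwise.
- $[\mathsf F_a\bar\varphi]$ is $X$ if $(\mathsf F,c)\in\Sigma$, and is $\varnothing$ otherwise. Here $c(x)$ records which of the sets $[\varphi_i]$ contain $x$.

Call $\varphi$ *safe* if $[\varphi]=X$ under every valuation. Tautologies are safe, and safety is preserved by instances, Modus Ponens, and Necessitation. It remains to prove two claims.

*Every valid formula $\chi$ with at most $v$ variables is safe.* Fix a valuation. The variables of $\chi$ divide $X$ into at most $2^v$ cells. Let $\Sigma_0$ consist of the members of $\Sigma$ whose maps are constant on each cell. Then $|\Sigma_0|\le k$.

Consider the model whose states are the sets $S$ accepted by $\Sigma_0$, all indistinguishable to all agents, with $M_S=S$ and $\pi_S(p)=[p]\cap S$. By induction on subformulae $\varphi$ of $\chi$,
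$$(S,x)\Vdash\varphi\quad\text{iff}\quad x\in[\varphi].$$
The case of $\mathsf K_a$ holds because every singleton is a state. In the case of $\mathsf F_a\bar\varphi$, the map $c$ is constant on cells. The formula is true if and only if $\Sigma_0$ entails $(\mathsf F,c)$, which holds if and only if $(\mathsf F,c)\in\Sigma$. Since $\chi$ is valid and all singletons are states, $[\chi]=X$.

*Some valid formula is not safe.* We may assume that $X\subseteq\{0,1\}^\ell$. Take $\ell$ variables $\bar p$. For $\sigma=(\mathsf F,c)$, let $\tilde\sigma$ be $\mathsf F_a(c(\bar p))$, with $c$ extended arbitrarily to $\{0,1\}^\ell$. The formula
$$\mathsf K_a(\bar p\in X)\wedge\bigwedge_{\rho\in\Pi}\tilde\rho\;\to\;\tilde\tau$$
is valid because $\Pi$ entails $\tau$. Under the valuation $[p_i]=\{x\in X:x_i=1\}$, its value is $\varnothing$. ∎

## Nonaxiomatizability from Large Conflicts

In this section we assume that $r\ge3$, that $\mathsf F\in\Gamma$ has a conflict of size $r$, and that no conflict of $\Gamma$ of size $r$ has a bystander. Monotonicity is not assumed. Name the elements of this conflict $1,\dots,r$. We verify the conditions of Lemma 7 with $\kappa=d$.

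Given $N\ge d$, let $n=rN+1$. Let $X$ consist of the words in $\{1,\dots,r\}^n$ that differ from some constant word in at most $N$ positions. This constant word is unique. Let $\Pi$ consist of the constraints $\rho_i=(\mathsf F,x\mapsto x_i)$ for $i\le n$. Let $\tau$ be the $\mathsf F$-constraint that maps each word to its majority letter.

A set of words is *rainbow at $i$* if all $r$ letters occur in position $i$, that is, if $\rho_i$ rejects it. Any $r$ words with distinct majority letters deviate from them in at most $rN<n$ positions altogether, so they are rainbow somewhere. Thus $\Pi$ entails $\tau$.

Let $\sigma$ be a consequence of $\Pi$. A *base* of $\sigma$ is an $r$-element set that $\sigma$ rejects. Every base is rainbow somewhere. Write $x\equiv y$ if $x=y$ or no base contains both $x$ and $y$.

**Lemma 8.**

1. *For each base $B$ and each $z\in X$, there is $y\in B$ such that $B-y+z$ is a base.*
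2. *If $B$ is a base, $x\in B$, and $x\equiv z$, then $B-x+z$ is a base.*
3. *The relation $\equiv$ is an equivalence with at most $d$ classes.*

*Proof.* All sets with fewer than $r$ words are accepted by $\Pi$, and hence by $\sigma$. So the colours of a base are distinct and form a conflict of size $r$. The colour of $z$ is not a bystander. Hence some $B-y+z$ is rejected, and it must have $r$ elements. This proves item 1.

In item 2, we may assume $z\ne x$. Then the element $y$ given by item 1 must be $x$, since otherwise a base would contain both $x$ and $z$.

For transitivity, let $x\equiv y\equiv z$ be distinct. If a base $B$ contained $x$ and $z$, then the base $B-x+y$ would contain $y$ and $z$, which is impossible. Finally, words of the same colour are equivalent, so there are at most $d$ classes. ∎

A set $J$ of positions *supports* $\sigma$ if any two words of $X$ that agree on $J$ are equivalent. Let $|\sigma|$ be the least size of a support.

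**Lemma 9.** *Conditions 1 and 2 of Lemma 7 hold.*

*Proof.* If $\sigma_1,\dots,\sigma_k$ entail $\sigma$, then each base of $\sigma$ is a base of some $\sigma_j$. So a union of supports of the $\sigma_j$ supports $\sigma$. Also, $\{i\}$ supports $\rho_i$.

Let $|J|\le N$. The constant word $1^n$ agrees on $J$ with the word that has 1 on $J$ and 2 elsewhere. These two words and the constant words $3^n,\dots,r^n$ form a base of $\tau$. Hence $|\tau|>N$. ∎

**Lemma 10.** *If $|\sigma|\le N$, then $|\sigma|\le d$.*

*Proof.* Let $J$ be a smallest support. The set $Q$ of all $r^{|J|}$ words that have 1 outside $J$ lies in $X$. Fix $i\in J$. We show that equivalent words have the same letter in position $i$.

Since $J\setminus\{i\}$ is not a support, two inequivalent words agree on it. Replace them by the words of $Q$ that agree with them on $J$. This gives inequivalent $x,y\in Q$ that differ only in position $i$. Let $L\subseteq Q$ consist of the $r$ words that agree with $x$ outside position $i$. Note that
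$$\text{a base containing two words of } L \text{ is rainbow at } i. \tag{1}$$

We first find a base $B$ containing three words of $L$. Take a base $B_0$ containing $x$, $y$, and a third word $w$. If $w\in L$, let $B=B_0$. Otherwise, take $z\in L$ with $z_i=w_i$. By (1), $z$ differs from $x$ and $y$. By Lemma 8, replacing some element of $B_0$ by $z$ gives a base $B$. If the replaced element were $x$ or $y$, then $B$ would contain two words of $L$ and also the distinct words $z,w$ with $z_i=w_i$, contrary to (1). So $x,y,z\in B$.

Now let $u\equiv u'$. By items 1 and 2 of Lemma 8, there is $q\in B$ such that both $B-q+u$ and $B-q+u'$ are bases. The set $B\setminus\{q\}$ still contains two words of $L$. So both bases are rainbow at $i$, and $u_i=u'_i$.

Thus equivalent words agree on all of $J$, and the words of $Q$ are pairwise inequivalent. By Lemma 8, $r^{|J|}\le d$. ∎

Lemmas 7, 9, and 10 yield the following.

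**Theorem 2.** *Let $r\ge3$. If $\Gamma$ has a conflict of size $r$, but none of size $r$ with a bystander, then $\Gamma$ is not axiomatizable in finitely many variables.* ∎

## Nonaxiomatizability of Connected Modalities

In this section we assume that $\Gamma$ is connected, is not monotone, and has no conflict of size 2 with a bystander.

By Lemma 1, each $D_{\mathsf F}$ is divided into classes. By connectedness, every nonempty subset of a class is accepted. Call an accepted set *crossing* if it does not lie in one class. A crossing set exists because $\Gamma$ is not monotone, and it has at least three elements. A crossing set is *lopsided* if all but one of its elements lie in one class.

Two points are *equivalent* for a constraint if it accepts the set consisting of them, that is, if their colours lie in one class. If $\sigma_1,\dots,\sigma_k$ entail $\sigma$, then points equivalent for all $\sigma_j$ are equivalent for $\sigma$. This gives condition 1 of Lemma 7 for both weights used below.

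**Lemma 11.** *If some modality in $\Gamma$ has a lopsided set, then $\Gamma$ is not axiomatizable in finitely many variables.*

*Proof.* Choose $\mathsf F\in\Gamma$ and a lopsided set $U=\{0,1,\dots,s\}$ of $\mathsf F$ with $s$ least possible, where $1,\dots,s$ lie in one class. Then $2\le s<d$.

Let $\kappa=d^2$ and $N\geq\kappa$. Let $X$ be the disjoint union of $\{z\}$ and sets $A_1,\dots,A_s$ of size $N+d+1$. The $\mathsf F$-constraint $\tau$ maps $z$ to 0 and each $A_i$ to $i$. For each $j$ and each $x\in A_j$, put into $\Pi$ the $\mathsf F$-constraint $\rho_x$ that maps $x$ to 0, maps $z$ to $j$, and agrees with $\tau$ elsewhere.

Suppose that $\tau$ rejects $S$. Then $S$ contains $z$ and some $x\in A_j$, and misses some $A_i$. Its image under $\rho_x$ contains 0 and $j$ but not $i$, and is rejected by the minimality of $s$. So $\Pi$ entails $\tau$.

Let $|\sigma|$ be the number of points not equivalent to $z$ for $\sigma$. Then $|\rho_x|=1$ and $|\tau|>N$.

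Suppose that a consequence $\sigma$ has $d^2<|\sigma|\le N$. Some $A_j$ has more than $d$ points not equivalent to $z$. Choose two of them with the same colour. Every other $A_i$ has more than $d$ points equivalent to $z$. Again choose two with the same colour.

Let $S$ consist of the $2s$ chosen points. Each $\rho_x$ maps $S$ onto $U$ or onto $\{1,\dots,s\}$. Hence $\Pi$ accepts $S$, and so does $\sigma$. The $\sigma$-colours of $S$ then form a lopsided set with at most $s$ elements, contrary to the choice of $U$. Thus condition 3 holds, and Lemma 7 applies. ∎

**Lemma 12.** *If no modality in $\Gamma$ has a lopsided set, then $\Gamma$ is not axiomatizable in finitely many variables.*

*Proof.* Choose $\mathsf F\in\Gamma$ and a crossing set $U$ of $\mathsf F$ with $|U|$ least possible. Fix $e_0,e_1\in U$ in different classes. For any constraint and any set $S$ that it accepts:

- (a) if $S$ has fewer than $|U|$ colours, then all points of $S$ are equivalent;
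- (b) if all points of $S$ except possibly one are equivalent, then all of them are.

Let $\kappa=d^{d+1}$ and $N\ge\kappa$. Take $N+1$ *indices of type $e$* for each $e\in U$. Let $X$ consist of the triples $(\alpha,\gamma,g)$, where $\alpha,\gamma$ are indices of different types and $g\in U$. The $\mathsf F$-constraint $\tau$ maps a triple to the type of its first index. For each index $\beta$ and each $e\in U$ other than the type of $\beta$, put into $\Pi$ the $\mathsf F$-constraint
$$\rho_{\beta,e}:(\alpha,\gamma,g)\mapsto\begin{cases}e_1&\text{if }\alpha=\beta,\\ g&\text{if }\gamma=\beta\text{ and }\alpha\text{ has type }e,\\ e_0&\text{otherwise.}\end{cases}$$

If $\tau$ rejects $S$, then the first indices in $S$ have at least two types and miss some type $e$. For any first index $\beta$ in $S$, the constraint $\rho_{\beta,e}$ maps $S$ onto the rejected pair $\{e_0,e_1\}$. So $\Pi$ entails $\tau$.

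Let $|\sigma|$ be the least size of a set $J$ of indices such that all triples with both indices outside $J$ are equivalent for $\sigma$. The set $\{\beta\}$ shows that $|\rho_{\beta,e}|\le1$. Any $N$ indices leave out an index of each type, so $|\tau|>N$.

To verify condition 3, let $\sigma$ be a consequence of $\Pi$ with such a set $J$ of size at most $N$. For each $e\in U$, choose an index $\alpha_e\notin J$ of type $e$. Call a triple *ordinary* if it is equivalent to the triples with both indices outside $J$. Call an index $\beta$ *active* if some triple $(\alpha_e,\beta,g)$ is not ordinary. The indices $\alpha_e$ are not active. The next two claims give $|\sigma|\le\kappa$.

*At most $\kappa$ indices are active.* Fix $e$ and write $\alpha=\alpha_e$. The *pattern* of an index $\beta$ of type other than $e$ is the function that maps $g\in U$ to the $\sigma$-colour of $(\alpha,\beta,g)$. There are at most $d^d$ patterns and at most $d$ choices of $e$. So it suffices to show that if $\beta\ne\beta'$ have the same pattern, then all triples $(\alpha,\beta,g)$ are ordinary.

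Let $P_\beta=\{(\alpha,\beta,g):g\ne e_0\}$. The constraints $\rho_{\beta,e}$ and $\rho_{\beta',e}$ map $P_\beta\cup P_{\beta'}$ onto $U$, and the other members of $\Pi$ are constant on this set. So $\sigma$ accepts it. It has fewer than $|U|$ colours, and by (a) the points of $P_\beta$ are equivalent.

Next, take any $\gamma$ of type other than $e$. The constraint $\rho_{\beta,e}$ maps $P_\beta\cup\{(\alpha,\gamma,e_0)\}$ onto $U$, and the other members of $\Pi$ are constant on this set. By (b), the triple $(\alpha,\gamma,e_0)$ is equivalent to the points of $P_\beta$. Taking $\gamma\notin J$ shows that these points are ordinary. Taking $\gamma=\beta$ then shows that $(\alpha,\beta,e_0)$ is ordinary.

*Every triple $x=(\alpha,\beta,g)$ with $\alpha$ and $\beta$ inactive is ordinary.* Let $L=\{\alpha,\beta\}\cup\{\alpha_e:e\in U\}$. Let $S$ consist of $x$ and all triples in $X$ of the form $(\alpha_e,\gamma,g')$ with $\gamma\in L$. The latter are ordinary because no index in $L$ is active.

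The constraint $\rho_{\gamma,e}$ maps $S$ onto $U$ if $\gamma\in L$, and is constant on $S$ otherwise. So $\sigma$ accepts $S$, and $x$ is ordinary by (b).

Lemma 7 now applies. ∎

The two lemmas cover all cases.

**Theorem 3.** *If $\Gamma$ is connected, is not monotone, and has no conflict of size 2 with a bystander, then $\Gamma$ is not axiomatizable in finitely many variables.* ∎

## Axioms

Call a set $\Delta$ *standard* if either $\Delta=\Gamma^*$ for some finite $\Gamma$, or $\Delta$ is a finite subset of $\{\mathsf C,\mathsf E^2,\mathsf E^3,\dots\}$ that does not contain both $\mathsf C$ and $\mathsf E^2$. We give a system for each standard set. The rules are Modus Ponens and Necessitation, and the agents $a,b$ below may coincide.

Every system contains the tautologies and

1. S5: $\mathsf K_a\varphi\to\varphi$, $\ \neg\mathsf K_a\varphi\to\mathsf K_a\neg\mathsf K_a\varphi$, and $\mathsf K_a(\varphi\to\psi)\to(\mathsf K_a\varphi\to\mathsf K_a\psi)$.
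2. Introspection: $\mathsf G_a\bar\varphi\to\mathsf K_a\mathsf G_a\bar\varphi$ for $\mathsf G\in\Delta$.

If $\Delta=\Gamma^*$, we add the following for all $\mathsf F,\mathsf G\in\Gamma$.

3. Strengthening: $\mathsf K_a(\psi'\to\psi)\wedge\mathsf F_a(\bar\varphi\mid\psi)\to\mathsf F_a(\bar\varphi\mid\psi')$.
4. Cases: $\mathsf F_a(\bar\varphi\mid\psi\wedge\mathsf K_b\chi)\wedge\mathsf F_a(\bar\varphi\mid\psi\wedge\neg\mathsf K_b\chi)\to\mathsf F_a(\bar\varphi\mid\psi)$.
5. Acceptance, for $T$ empty or accepted by $\mathsf F$:
$$\mathsf K_a(\psi\to\bar\varphi\in T)\wedge\bigwedge_{t\in T}\mathsf F_a(\bar\varphi\mid\psi\wedge\bar\varphi\ne t)\to\mathsf F_a(\bar\varphi\mid\psi).$$
6. Rejection, for $T$ rejected by $\mathsf G$:
$$\mathsf K_a\big(\psi\to\mathsf G_b(\bar\chi\mid\xi)\wedge\xi\wedge\bar\chi\in T\big)\wedge\bigwedge_{t\in T}\mathsf F_a(\bar\varphi\mid\psi\wedge\bar\chi\ne t)\to\mathsf F_a(\bar\varphi\mid\psi).$$

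For a standard set of the second kind, we instead add axioms 7–10 for each $\mathsf E=\mathsf E^r\in\Delta$. Here $\varphi^j$ is $\varphi_j\wedge\bigwedge_{i\ne j}\neg\varphi_i$, and $\bar\varphi[j{:}\chi]$ is the tuple $(\varphi^1,\dots,\varphi^j\wedge\chi,\dots,\varphi^r)$.

7. Narrowing: $\bigwedge_j\mathsf K_a(\psi^j\to\varphi^j)\wedge\mathsf E_a\bar\varphi\to\mathsf E_a\bar\psi$.
8. Splitting: $\mathsf E_a\bar\varphi[j{:}\chi]\wedge\mathsf E_a\bar\varphi[j{:}\neg\chi]\to\mathsf E_a\bar\varphi$.
9. Separation: $\mathsf K_a(\varphi^i\to\mathsf K_b\chi)\wedge\mathsf K_a(\varphi^j\to\neg\mathsf K_b\chi)\to\mathsf E_a\bar\varphi$, where $i=j$ is allowed.
10. Conflict: $\mathsf K_a(\varphi^1\to\mathsf G_b\bar\chi)\wedge\bigwedge_j\mathsf K_a(\varphi^j\to\bar\chi=t_j)\to\mathsf E_a\bar\varphi$, where $\mathsf G\in\Delta$ rejects $\{t_1,\dots,t_r\}$.

If $\mathsf C\in\Delta$, we also add these axioms of Naumov and Ros (2021).

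11. Closure: $\mathsf K_a\varphi\to\mathsf C_a\varphi$, $\ \mathsf C_a\varphi\to\mathsf C_a\neg\varphi$, and $\mathsf C_a\varphi\wedge\mathsf C_a\psi\to\mathsf C_a(\varphi\to\psi)$.
12. Substitution: $\mathsf K_a(\varphi\leftrightarrow\psi)\wedge\mathsf C_a\varphi\to\mathsf C_a\psi$.
13. Incomprehensible: $\mathsf C_a(\mathsf C_b\varphi\to\varphi)$.

Naumov and Ros chose the last name because they had no clear intuition for the axiom. The conditional form supplies one. Since $\mathsf C_b\varphi$ is itself unambiguous, the axiom is equivalent to $\mathsf C_a(\varphi\mid\mathsf C_b\varphi)$: agent $a$ knows that $\varphi$ is unambiguous wherever $b$ comprehends it. It is thus the counterpart of the truth axiom for knowledge. Rejection and Conflict express the same principle.

## Soundness

The S5 axioms and the rules are sound as usual. Introspection is valid because the truth of $\mathsf G_a\bar\varphi$ depends only on the $\sim_a$-class of the state. Axioms 11–13 are proved valid by Naumov and Ros (2021).

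**Lemma 13.** *Axioms 3–6 are valid.*

*Proof.* Strengthening is immediate. For the other three, suppose that the antecedent holds in $w$. Let $u\sim_a w$ be a state where $\psi$ is true under all meanings. We must show that $\mathsf F$ accepts the readings of $\bar\varphi$ in $u$.

For Cases, $\mathsf K_b\chi$ has a single truth value in $u$, so one of the two conjuncts applies. For Acceptance, the readings of $\bar\varphi$ in $u$ either form the set $T$, which is then accepted, or miss some $t\in T$. In the latter case the conjunct for $t$ applies.

For Rejection, $u\sim_b u$ implies that $\mathsf G$ accepts the readings of $\bar\chi$ in $u$. They therefore form a proper subset of $T$, and the conjunct for a missing $t$ applies. ∎

**Lemma 14.** *Axioms 7–10 are valid.*

*Proof.* The formula $\mathsf E_a\bar\varphi$ fails in $w$ exactly when some $u\sim_a w$ has meanings $m_1,\dots,m_r$ with $(u,m_j)\Vdash\varphi^j$ for each $j$. Narrowing follows at once.

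Such meanings also refute the antecedent of each of the other axioms. For Splitting, $m_j$ satisfies $\chi$ or $\neg\chi$. For Separation, $m_i$ and $m_j$ agree on $\mathsf K_b\chi$. For Conflict, $\mathsf G$ would accept a superset of $\{t_1,\dots,t_r\}$, although $\mathsf G$ is monotone. ∎

## Completeness

Fix a standard set $\Delta$ and a finite set $\Psi\subseteq\Phi(\Delta)$ closed under subformulae. As in Naumov and Ros (2021), consistent sets of formulae serve as meanings. Here they are finite, and different states may share them.

For $x\subseteq\Psi$, let $\hat x$ be the conjunction of the members of $x$ and the negations of the other members of $\Psi$. Call $x$ an *atom* if $\hat x$ is consistent. An atom assigns truth values to Boolean combinations of members of $\Psi$, and a combination true in all atoms is provable. For a set $Z$ of atoms, let $\hat Z=\bigvee_{x\in Z}\hat x$.

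An *$a$-formula* is a formula of the form $\mathsf K_a\varphi$ or $\mathsf G_a\bar\varphi$. A *modal formula* is an $a$-formula for some $a$. Axioms 1 and 2 give $\vdash\beta\leftrightarrow\mathsf K_a\beta$ and $\vdash\neg\beta\to\mathsf K_a\neg\beta$ for each $a$-formula $\beta$. Write $x\approx_a y$ if the atoms $x,y$ contain the same $a$-formulae.

**Lemma 15.** *If a Boolean combination $\theta$ of members of $\Psi$ is true in all atoms $y\approx_a x$, then $\vdash\hat x\to\mathsf K_a\theta$.*

*Proof.* Let $\delta$ be the conjunction of the $a$-formulae in $x$ and the negations of the $a$-formulae in $\Psi\setminus x$. Then $\hat x\to\delta$, $\delta\to\mathsf K_a\delta$, and $\delta\to\theta$ are provable. Apply Necessitation to the last formula and distribute $\mathsf K_a$. ∎

**Definition 6.** A *state* of the canonical model is a nonempty set $S$ of atoms such that

1. all atoms in $S$ contain the same modal formulae, and
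2. if they contain $\mathsf G_b\bar\chi$, where $\mathsf G\in\Delta$, then $\mathsf G$ accepts the set of readings of $\bar\chi$ in the atoms of $S$.

Let $S\sim_a S'$ if the atoms of $S$ and $S'$ are $\approx_a$-equivalent. Let $M_S=S$ and $\pi_S(p)=\{x\in S:p\in x\}$.

Every singleton is a state. For an atom $x$ and a formula $\mathsf G_a\bar\varphi\in\Psi$, a *witness* is a state $S\sim_a\{x\}$ such that $\mathsf G$ rejects the readings of $\bar\varphi$ in the atoms of $S$. The next three lemmas show that a formula without a witness belongs to $x$.

**Lemma 16.** *If $\Delta=\Gamma^*$ and $\mathsf F_a(\bar\varphi\mid\psi)\in\Psi$ has no witness for $x$, then it belongs to $x$.*

*Proof.* Let $Y$ be the set of atoms $y\approx_a x$ that contain $\psi$. We prove $\vdash\mathsf F_a(\bar\varphi\mid\hat Z)$ for all $Z\subseteq Y$ by induction on $|Z|$. The induction hypothesis and Strengthening give
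$$\vdash\mathsf F_a(\bar\varphi\mid\hat Z\wedge\theta)\tag{2}$$
for each Boolean combination $\theta$ of members of $\Psi$ that is false in some atom of $Z$. There are three cases.

- $Z$ is empty or is a state. Since there is no witness, the set $T$ of readings of $\bar\varphi$ in $Z$ is empty or accepted by $\mathsf F$. Apply Acceptance. Its first premise follows by Necessitation and the others by (2).
- Two atoms of $Z$ disagree on a $b$-formula $\beta$. Then (2) holds for $\beta$ and $\neg\beta$. By Strengthening, it also holds for $\mathsf K_b\beta$ and $\neg\mathsf K_b\beta$. Apply Cases.
- $Z$ violates item 2 of Definition 6. Then all its atoms contain some formulae $\mathsf G_b(\bar\chi\mid\xi)$ and $\xi$, and $\mathsf G$ rejects the set $T$ of readings of $\bar\chi$ in $Z$. Apply Rejection, again using Necessitation and (2).

By Lemma 15, $\vdash\hat x\to\mathsf K_a(\psi\to\hat Y)$. Strengthening now gives $\vdash\hat x\to\mathsf F_a(\bar\varphi\mid\psi)$. ∎

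**Lemma 17.** *If $\Delta$ is of the second kind and $\mathsf E^r_a\bar\varphi\in\Psi$ has no witness for $x$, then it belongs to $x$.*

*Proof.* Let $Y_j$ be the set of atoms $y\approx_a x$ in which $\varphi^j$ is true. These sets are disjoint. We prove $\vdash\mathsf E^r_a(\hat Z_1,\dots,\hat Z_r)$ for all $Z_j\subseteq Y_j$ by induction on $\sum_j|Z_j|$. The formulae $\hat Z_j$ are pairwise exclusive, so each is equivalent to its superscripted version in the axioms.

If some $Z_j$ is empty, use Separation with $i=j$. If some $Z_j$ has at least two atoms, pick $y\in Z_j$ and use Splitting with $\chi=\hat y$. Its premises follow from the induction hypothesis by Narrowing.

Otherwise, $Z_j=\{y_j\}$ for each $j$. The set $\{y_1,\dots,y_r\}$ is not a state, for it would be a witness. If two of its atoms disagree on a $b$-formula $\beta$, use Separation with $\chi=\beta$. If it violates item 2 of Definition 6, use Conflict.

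By Lemma 15, $\vdash\hat x\to\mathsf K_a(\varphi^j\to\hat Y_j)$ for each $j$. Narrowing gives $\vdash\hat x\to\mathsf E^r_a\bar\varphi$. ∎

**Lemma 18.** *If $\mathsf C\in\Delta$ and $\mathsf C_a\varphi\in\Psi$ has no witness for $x$, then it belongs to $x$.*

*Proof.* By axioms 11 and 12, the formulae $\lambda$ with $\vdash\mathsf C_a\lambda$ include $\top$ and are closed under Boolean connectives and provable equivalence. By axiom 13, they include every formula $\mathsf C_b\chi\to\chi$.

They also include every $b$-formula $\beta$. Indeed, $\vdash\mathsf K_b\beta\vee\mathsf K_b\neg\beta$ gives $\vdash\mathsf C_b\beta$. So $\beta$ is provably equivalent to $\mathsf C_b\beta\to\beta$.

Let $\Lambda$ consist of the modal formulae in $\Psi$ and the formulae $\mathsf C_b\chi\to\chi$ with $\mathsf C_b\chi\in\Psi$. Any two atoms that agree on $\Lambda$ form a state. This is because they agree on $\chi$ whenever they contain $\mathsf C_b\chi$, and because each $\mathsf E^r\in\Delta$ has $r\ge3$ and so accepts all pairs.

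Since there is no witness, the truth value of $\varphi$ in the atoms $y\approx_a x$ is a function of the truth values of $\Lambda$. By Lemma 15, $\vdash\hat x\to\mathsf K_a(\lambda\leftrightarrow\varphi)$ for some Boolean combination $\lambda$ of members of $\Lambda$. Since $\vdash\mathsf C_a\lambda$, Substitution gives $\vdash\hat x\to\mathsf C_a\varphi$. ∎

**Lemma 19.** *For each state $S$, each $x\in S$, and each $\varphi\in\Psi$, we have $(S,x)\Vdash\varphi$ iff $\varphi\in x$.*

*Proof.* We use induction on $\varphi$. Variables and connectives are immediate.

If $\mathsf K_a\psi\in x$, then every atom $y\approx_a x$ contains $\mathsf K_a\psi$, and hence $\psi$. If $\mathsf K_a\psi\notin x$, then by Lemma 15 some atom $y\approx_a x$ lacks $\psi$, and $\{y\}$ is a state.

If $\mathsf G_a\bar\psi\in x$, then this formula is true by item 2 of Definition 6 and the induction hypothesis. Otherwise, it has a witness by Lemmas 16–18, and so it is false. ∎

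Write $H\vdash\varphi$ if $\varphi$ follows by Modus Ponens from $H$ and the theorems.

**Theorem 4.** *Let $\Delta$ be standard; in particular, $\Delta$ may be $\Gamma^*$ for any finite set $\Gamma$ of modalities. Then $H\vdash\varphi$ in the system for $\Delta$ if and only if $\varphi$ is true at every pair $(w,m)$, in every model, at which all members of $H$ are true.*

*Proof.* Soundness was shown above. If $\nvdash\varphi$, let $\Psi$ be the set of subformulae of $\varphi$. Some atom $x$ lacks $\varphi$, and $(\{x\},x)\nVdash\varphi$ by Lemma 19. This proves completeness for finite $H$.

A model can be viewed as a first-order structure on the pairs $(w,m)$, with unary predicates and with an equivalence "same state" that refines each $\sim_a$. The clauses of Definition 3 are first-order. So compactness reduces the general case to finite $H$. ∎

The countermodel has at most $2^{2^{|\Psi|}}$ states, each with at most $2^{|\Psi|}$ meanings. Since $\mathsf F_a\bar\varphi$ is equivalent to $\mathsf F_a(\bar\varphi\mid\top)$, a by-product is that validity in every $\Phi(\Gamma)$ is decidable. This includes the case $\Gamma=\{\mathsf C\}$ raised by Naumov and Ros.

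## Classification

**Lemma 20.** *If $\Gamma$ is equivalent to a finitely axiomatizable set $\Delta$, then $\Gamma$ is finitely axiomatizable.*

*Proof.* Unfolding the definitions gives truth-preserving translations $f:\Phi(\Gamma)\to\Phi(\Delta)$ and $g:\Phi(\Delta)\to\Phi(\Gamma)$. They commute with connectives, knowledge, and substitution. Take as axioms the $g$-images of the axioms for $\Delta$, the S5 axioms, and, for each $\mathsf F\in\Gamma$,
$$\mathsf F_a\bar p\leftrightarrow g(f(\mathsf F_a\bar p)),\qquad\bigwedge_i\mathsf K_a(p_i\leftrightarrow q_i)\to(\mathsf F_a\bar p\leftrightarrow\mathsf F_a\bar q).$$
These are valid, and induction on $\varphi$ gives $\vdash\varphi\leftrightarrow g(f(\varphi))$. If $\varphi$ is valid, then $f(\varphi)$ has a derivation, whose $g$-image derives $g(f(\varphi))$. ∎

**Theorem 5.** *For a finite set $\Gamma$ of modalities that is monotone or connected, the following are equivalent.*

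1. *$\Gamma$ is finitely axiomatizable.*
2. *$\Gamma$ is axiomatizable in finitely many variables.*
3. *One of the following holds:*
   - *$\Gamma$ is monotone and, for each $r\ge3$ for which it has a conflict of size $r$, it has one of size $r$ with a bystander;*
   - *$\Gamma$ is connected and has a conflict of size 2 with a bystander.*
4. *$\Gamma$ is equivalent to $\{\mathsf C^*\}$ or to a finite subset of $\{\mathsf C,\mathsf E^2,\mathsf E^3,\dots\}$.*

*Proof.* Item 1 implies item 2 by definition. Item 2 implies item 3 by Theorem 2 if $\Gamma$ is monotone, and by Theorem 3 otherwise. Item 3 implies item 4 by Lemmas 3 and 4. In item 4, we may drop $\mathsf C$ when $\mathsf E^2$ is present, so $\Gamma$ is equivalent to a standard set. Theorem 4 and Lemma 20 then give item 1. ∎

Comprehension is where the two classes meet. A modality that is both monotone and connected accepts $\{s,t\}$ whenever it accepts $\{s,e\}$ and $\{e,t\}$. So it accepts exactly the nonempty subsets of the classes of an equivalence relation. By the proof of Lemma 3, it either accepts everything or is equivalent to $\mathsf C$.

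Finally, two finitely axiomatizable modalities from different classes need not be finitely axiomatizable together.

**Theorem 6.** *The set $\{\mathsf C^*,\mathsf E^2\}$ is not axiomatizable in finitely many variables.*

*Proof.* We apply Lemma 7 with $\kappa=1$. Let $X$ be the vertex set of the graph formed by $N+1$ internally disjoint paths $x,u_i,v_i,w_i,y$. Call a set *linked* if it induces a connected subgraph. Put into $\Pi$ all $\mathsf C^*$-constraints that accept every edge. Since $\mathsf C^*$ is connected, they accept all linked sets. Any other set $S$ is rejected by one of them, namely the one given by the indicators of a component of $S$ and of $S$ itself.

For each $i$, also put into $\Pi$ an $\mathsf E^2$-constraint that rejects exactly the supersets of $\{u_i,w_i\}$. A linked set containing $x$ and $y$ includes a whole path. So $\Pi$ entails an $\mathsf E^2$-constraint $\tau$ that rejects exactly the supersets of $\{x,y\}$.

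Let $|\sigma|$ be the least size of a set $J$ such that $\sigma$ accepts every linked set that includes no pair $\{u_i,w_i\}$ with $i\in J$. Condition 1 follows by taking unions. The members of $\Pi$ have weight at most 1, and $|\tau|=N+1$.

Let $\sigma$ be a consequence with such a set $J$ of size at most $N$. If $\sigma$ is a $\mathsf C^*$-constraint, then it accepts every edge, so $|\sigma|=0$. Otherwise, it rejects exactly the sets that meet both of two disjoint sets $A$ and $B$.

Any two vertices, other than a pair $\{u_i,w_i\}$, lie in a linked set that includes no pair indexed by $J$. Indeed, either they are adjacent, or they can be joined through $x$ or $y$ to a whole path with index outside $J$. Hence every pair in $A\times B$ is one of the disjoint pairs $\{u_i,w_i\}$. So $A\times B$ has at most one element, and $|\sigma|\le1$. ∎

## Conclusion

We have classified the monotone and the connected finite sets of modalities that have a finite axiomatization together with knowledge. Unless P = NP, these two classes contain every finite set with a polynomial-time entailment problem. Within them, finite axiomatizability is decided by inspecting conflicts and bystanders. Up to definability, the comprehension modality of Naumov and Ros is the only nontrivial modality in both classes.

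We have not classified the sets whose entailment problem is coNP-complete. Both outcomes occur there: $\{(\mathsf E^2)^*\}$ is finitely axiomatizable by Theorem 4, while $\{\mathsf C^*,\mathsf E^2\}$ is not by Theorem 6. Modalities that reject some single reading, such as "knows that $\varphi$ is ambiguous", are also outside our results. Whether finite axiomatizability is decidable in these wider settings remains open.
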